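# Worst-case local rates of structured Dai–Liao methods with a scalar curvature correction and exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SFDL conjugate gradient method of Garba et al. for nonlinear least squares adds a scalar higher-order correction to the Gauss–Newton secant vector. Its global convergence was proved without a rate. We study the rate of this method, and of every Dai–Liao method whose scalar correction is asymptotically exact. We assume exact line searches, $C^2$ residuals, and convergence to a minimizer with positive definite Hessian. For SFDL, the safeguard constant must lie below the smallest Hessian eigenvalue. Let $\kappa$ be the condition number of the Hessian, and let $q$ be the normalized distance of the residual curvature term from the multiples of the identity. In two variables, the worst-case asymptotic number of iterations needed to reduce the objective gap by a factor $\mathrm e$ is $(\frac13(\pi/2)^{2/3}+o(1))q^{4/3}$ as $q\to\infty$. This count is attained from an open set of starting points on an explicit problem with a convex quadratic objective. There it equals $(\pi^2/12+o(1))\kappa^2$, against at most $\kappa/4$ for steepest descent. In any dimension, the count is at most $10(\kappa+q)+12q\sqrt{\kappa+q}$. The proof of this bound uses a first integral of the geodesic flow on an ellipsoid.

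**Keywords:** nonlinear least squares; Dai–Liao method; structured secant condition; lower bound; local convergence rate

**Mathematics Subject Classification:** 65K05, 90C30, 90C52, 37E10

## 1. Introduction

Consider the nonlinear least-squares (NLS) problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1.1}$$

where $r:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$. The gradient is $g=J^\top r$, and the Hessian is $J^\top J+Q(x)$ with $Q(x)=\sum_i r_i(x)\nabla^2r_i(x)$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

Structured methods keep $J^\top J$ and approximate only $Q(x)$. Dennis et al. [2] did so by secant updates, and Zhang et al. [3] used a secant equation of higher order. Structured CG methods were developed by Kobayashi et al. [4], Dehghani and Mahdavi-Amiri [5], and Nosrati and Amini [6]. Recently, Garba et al. [1] proposed the SFDL method. With $s_{k-1}=x_k-x_{k-1}$, it has the Dai–Liao [7] form

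$$\beta_k=\frac{g_k^\top(\hat y_{k-1}-t_ks_{k-1})}{d_{k-1}^\top\hat y_{k-1}},\qquad \hat y_{k-1}=J_k^\top J_ks_{k-1}+\theta_ks_{k-1}. \tag{1.3}$$

It takes the Dai–Kou [8] value of $t_k$ and $\theta_k=\rho_k\vartheta_k/\|s_{k-1}\|^2$, where

$$\vartheta_k=r(x_k)^\top\big[6r(x_k)-6r(x_{k-1})-4J_{k-1}s_{k-1}-2J_ks_{k-1}\big].$$

Here $\rho_k=1$ if $\|J_ks_{k-1}\|^2+\vartheta_k\ge\omega\|s_{k-1}\|^2$ for a fixed $\omega>0$, and $\rho_k=0$ otherwise. Garba et al. prove that $\liminf\|g_k\|=0$. They also point out that their approximation of $Q$ may be less effective when the curvature is strongly coupled. We determine how large this effect can be.

At a minimizer $x^*$, write $H=\nabla^2f(x^*)=G+Q$, where $G=J(x^*)^\top J(x^*)$ and $Q=Q(x^*)$. For $\mu=\lambda_{\min}(H)>0$, define

$$\kappa=\frac{\lambda_{\max}(H)}{\mu},\qquad q=\min_{\theta\in\mathbb R}\frac{\|Q-\theta I\|}{\mu}=\frac{\lambda_{\max}(Q)-\lambda_{\min}(Q)}{2\mu}.$$

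Thus $q$ measures the part of $Q$ that no scalar can represent. For an infinite run converging to $x^*$, put $f_k=f(x_k)$, $f^*=f(x^*)$ and

$$N=\limsup_{k\to\infty}\frac{k}{\ln\big(1/(f_k-f^*)\big)}.$$

This is the asymptotic number of iterations per reduction of the gap by a factor $\mathrm e$.

The closest results on rates concern unstructured methods. Crowder and Wolfe [9] showed that a nonstandard first direction can make CG only linearly convergent on a quadratic. Powell [10] showed that the Fletcher–Reeves method can retain a poor angle indefinitely in two variables. Das Gupta et al. [11] bound CG rates through the angle between $d_k$ and $-g_k$, and compute examples on which a few iterations do no better than steepest descent. For NLS, Yudin and Gasnikov [12] prove oracle lower bounds, including for nonzero residuals. These apply to gradient methods as well, so they do not separate (1.3) from steepest descent. We know of no earlier sharp rate for (1.3).

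Estimating each step separately gives $N\le\kappa+q^2$ (Lemma 3.1). We show that, for large $q$, the worst single step cannot be sustained. Under Assumption 2.1, which includes exact line searches, we prove the following, with

$$c_*=\tfrac13(\pi/2)^{2/3}\approx0.45.$$

- In every dimension, $N\le10(\kappa+q)+12q\sqrt{\kappa+q}$ (Theorem 3.4).
- For $n=2$, $N\le(c_*+o(1))q^{4/3}$ as $q\to\infty$, uniformly in $\kappa$ (Theorem 3.6).
- For large $q$, an explicit problem satisfying the assumptions of [1] attains $N=(c_*+o(1))q^{4/3}$ (Theorem 4.2). Neither another choice of $t_k$ nor a more accurate estimate of the directional curvature removes this example.

Section 2 derives the limiting iteration, Section 3 proves the upper bounds, Section 4 constructs the example, and Section 5 concludes.

## 2. Derivation of the limiting iteration

We first identify the limit of the correction, then the limit of one step, and finally its form in two variables. Let $u_k=d_k/\|d_k\|$.

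**Assumption 2.1.**

1. *$r$ is $C^2$ near $x^*$, $g(x^*)=0$, and $H$ is positive definite.*
2. *The iterates satisfy (1.2)–(1.3), with arbitrary $t_k$, and $g_{k+1}^\top d_k=0$.*
3. *$\theta_k=u_{k-1}^\top Qu_{k-1}+o(1)$ uniformly as $x_{k-1},x_k\to x^*$.*

### 2.1. Expansion of the curvature correction

**Lemma 2.2.** *If Assumption 2.1(1) holds and $\omega<\mu$, the SFDL correction satisfies Assumption 2.1(3).*

*Proof.* Let $s=s_{k-1}$ and $\varphi(t)=r(x_k)^\top r(x_{k-1}+ts)$. Integration by parts gives

$$\vartheta_k=6\varphi(1)-6\varphi(0)-4\varphi'(0)-2\varphi'(1)=\int_0^1(4-6t)\varphi''(t)\,dt.$$

The kernel has integral $1$, and $\varphi''(t)=s^\top Qs+o(\|s\|^2)$ uniformly. Hence $\vartheta_k=s^\top Qs+o(\|s\|^2)$. It follows that $\|J_ks\|^2+\vartheta_k=s^\top Hs+o(\|s\|^2)$, so $\rho_k=1$ near $x^*$. □

Dividing $r$ by $\sqrt\mu$, and $\theta_k,t_k$ by $\mu$, does not change the iterates. From now on, $\mu=1$.

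### 2.2. The limiting step

A *state* is a pair $(x,u)$ with $x\ne0$, $\|u\|=1$ and $u^\top Hx=0$. For a state, write

$$g=Hx,\quad E=x^\top Hx,\quad h=u^\top Hu,\quad e=-\frac g{\|g\|},\quad \tau=-\frac{e^\top Gu}{h},\quad d=e+\tau u.$$

The *limiting step* sets $u^+=d/\|d\|$ and lets $x^+$ minimize the quadratic form of $H$ on $x+\mathbb Rd$. Since $e\perp u$,

$$u^+=au+be,\qquad a=\tau b,\qquad a^2+b^2=1, \tag{2.1}$$

$$E^+=(1-p)E,\qquad p=\frac{\|g\|^2}{E\,d^\top Hd}. \tag{2.2}$$

If $p<1$, then $(x^+,u^+)$ is again a state.

**Lemma 2.3.** *Let Assumption 2.1 hold and put $z_k=H^{-1}g_k\neq0$, $k\ge1$. Let $x^+$, $u^+$ and $p_k$ come from the limiting step at the state $(z_k,u_{k-1})$. Then, uniformly as $x_{k-1},x_k,x_{k+1}\to x^*$,*

$$u_k=u^++o(1),\qquad z_{k+1}=x^++o(\|z_k\|),\qquad \frac{f_{k+1}-f^*}{f_k-f^*}=1-p_k+o(1).$$

*Proof.* Put $u=u_{k-1}$. Since $g_k^\top u=0$, formula (1.3) gives

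$$d_k=-g_k+\frac{g_k^\top J_k^\top J_ku}{\|J_ku\|^2+\theta_k}\,u.$$

The denominator is $h+o(1)$ with $h\ge1$. Thus $d_k/\|g_k\|=d+o(1)$, which proves the first claim.

Next, $g_{k+1}=g_k+\bar Hs_k$ with $\bar H=H+o(1)$. Exactness gives $s_k=-(u_k^\top g_k/u_k^\top\bar Hu_k)u_k$, and the second claim follows. The third follows from $2(f_j-f^*)=(1+o(1))z_j^\top Hz_j$ for $j=k,k+1$. □

### 2.3. A circle map in two variables

Let $n=2$, $H=\operatorname{diag}(1,\kappa)$ and $q>0$, and put

$$\nu=\kappa^{-1/2},\qquad \varepsilon=\frac1{\nu q}.$$

For $u=(\cos\chi,\sin\chi)^\top$, let $\psi$ be the angle of $H^{1/2}u$ modulo $\pi$, so that $\tan\chi=\nu\tan\psi$. Let $R$ be the rotation by $\pi/2$, and let $\chi_0$ be the angle of an eigenvector for $\lambda_{\max}(Q)$. Define

$$F(\psi)=\nu(Ru)^\top Qu=\varepsilon^{-1}\sin2(\chi_0-\chi),\qquad T(\psi)=\psi+\operatorname{arccot}F(\psi), \tag{2.3}$$

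where $\operatorname{arccot}$ takes values in $(0,\pi)$.

**Proposition 2.4.** *The limiting step sends $\psi$ to $T(\psi)$ modulo $\pi$. Moreover, $1-p=\cos^2\Delta$, where $\Delta=\operatorname{arccot}|F(\psi)|$.*

*Proof.* Up to sign, $d$ equals $v=Ru-((Ru)^\top Gu/h)u$. We have

$$\det(H^{1/2}u,H^{1/2}v)=\sqrt\kappa,\qquad u^\top Hv=(Ru)^\top Qu.$$

The oriented angle from $H^{1/2}u$ to $H^{1/2}v$ is therefore $\operatorname{arccot}F$. The line search removes from $H^{1/2}x$ its component along $H^{1/2}v$. Since $H^{1/2}x\perp H^{1/2}u$, this gives $p=\sin^2\Delta$. □

## 3. Local convergence analysis

### 3.1. Arbitrary dimension

The next three lemmas concern one limiting step. Put $L=\kappa+q$.

**Lemma 3.1.** *Every state satisfies*

$$\frac1p\le\kappa+\frac{q^2E}{h\|g\|^2}\le\kappa+q^2.$$

*Proof.* Since $\tau h+e^\top Hu=e^\top Qu$, completing the square gives

$$d^\top Hd=e^\top He-\frac{(e^\top Hu)^2}{h}+\frac{(e^\top Qu)^2}{h}\le\kappa+\frac{q^2}h.$$

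Here $|e^\top Qu|\le q$ because $e\perp u$. Now use (2.2), $E\le\|g\|^2$ and $h\ge1$. □

The eigenvalues of $G=H-Q$ lie in an interval of length $A=\kappa-1+2q$. Add a multiple of $I$ to $G$ to obtain a matrix $B$ with spectrum in $[A+4,2A+4]$, and put $\Gamma=u^\top Bu$. The following estimate is where the curvature correction is used: it depends on the denominator of $\tau$ being $h$.

**Lemma 3.2.** *We have $0<\Gamma\le4L$ and $a^2\Gamma^+\le\Gamma-2$.*

*Proof.* The first claim holds because $2A+4\le4L$. Since $e^\top Bu=-\tau h$, equation (2.1) gives

$$\Gamma^+=a^2(\Gamma-2h)+b^2e^\top Be.$$

Now $h\ge1$ and $e^\top Be\le2(A+2)\le2(\Gamma-2)$. Hence $\Gamma^+\le(a^2+2b^2)(\Gamma-2)$. Finally, $a^2(a^2+2b^2)=1-b^4\le1$. □

So $\Gamma$ decreases whenever the direction turns very little, and it must be restored by larger turns. To charge these turns to a decrease of $f$, fix $\Lambda\ge1$ and define

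$$S=(I+H/\Lambda)^{-1},\qquad P=HS=\Lambda(I-S),$$

$$\Phi(x,v)=(v^\top Pv)(x^\top Hx-x^\top Px)+(x^\top Pv)^2,\qquad W=\max\Big\{0,\ \frac12-\frac{\Phi(x,u)}E\Big\}.$$

The function $\Phi$ is classical. Up to normalization, it generates the first integrals in Chasles's theorem on geodesics of an ellipsoid; see Moser [13]. The product $h\|g\|^2$ in Lemma 3.1 is the Joachimsthal integral of the same flow. We prove the properties that we need.

**Lemma 3.3.** *Every state satisfies $\Phi(x,u)\le h\|g\|^2/\Lambda$. If $p<1$, then*

$$W^+\le a^2W+\Lambda p.$$

*Proof.* We have $Px=Sg$ and $x^\top Hx-x^\top Px=g^\top Sg/\Lambda$. Therefore

$$\Phi(x,v)=(g^\top Sg)\,v^\top(I-S)v+(g^\top Sv)^2\ge0. \tag{3.1}$$

Since $g\perp u$, the Cauchy–Schwarz inequality gives

$$(g^\top Su)^2=(g^\top(I-S)u)^2\le g^\top(I-S)g\cdot u^\top(I-S)u.$$

Thus $\Phi(x,u)\le\|g\|^2u^\top(I-S)u\le h\|g\|^2/\Lambda$.

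*Change of direction.* By (3.1), $\Phi(x,v)=(g^\top Sg)\|v\|^2-D(v)$, where

$$D(v)=(g^\top Sg)(v^\top Sv)-(g^\top Sv)^2.$$

This Gram determinant is unchanged when a multiple of $g$ is added to $v$, so $D(u^+)=a^2D(u)$. The eigenvalues of $P$ lie in $[\frac12,\Lambda]$, so $g^\top Sg\ge E/2$. Hence

$$\Phi(x,u^+)=a^2\Phi(x,u)+b^2g^\top Sg\ge a^2\Phi(x,u)+\tfrac12b^2E. \tag{3.2}$$

*Change of point.* The Gram determinant $(v^\top Pv)(x^\top Px)-(x^\top Pv)^2$ is unchanged when a multiple of $v$ is added to $x$. Hence

$$\Phi(x^+,u^+)=\Phi(x,u^+)-(E-E^+)(u^+)^\top Pu^+\ge\Phi(x,u^+)-\Lambda pE. \tag{3.3}$$

Since $\Phi\ge0$ and $E^+\le E$, inequalities (3.2) and (3.3) yield

$$\frac12-\frac{\Phi(x^+,u^+)}{E^+}\le\frac12-\frac{\Phi(x^+,u^+)}{E}\le a^2\Big(\frac12-\frac{\Phi(x,u)}E\Big)+\Lambda p.$$

Taking positive parts completes the proof. □

**Theorem 3.4.** *Under Assumption 2.1, every infinite run converging to $x^*$ satisfies*

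$$N\le10(\kappa+q)+12q\sqrt{\kappa+q}.$$

*Proof.* Call the right side $C$, and let $V=\Gamma W\in[0,2L]$. If $p<1$, Lemmas 3.2 and 3.3 give

$$V^+\le a^2\Gamma^+W+\Gamma^+\Lambda p\le V-2W+4L\Lambda p.$$

If $W<\frac14$, then $\Phi(x,u)>E/4$, so $h\|g\|^2>\Lambda E/4$ by Lemma 3.3. Lemma 3.1 then gives $1\le(\kappa+4q^2/\Lambda)p$. Thus, whatever the value of $W$,

$$1\le4W+(\kappa+4q^2/\Lambda)p\le2(V-V^+)+(8L\Lambda+\kappa+4q^2/\Lambda)p.$$

For $\Lambda=1+q/\sqrt{2L}$, the coefficient of $p$ is at most $9L+8\sqrt2\,q\sqrt L\le C$.

Let $V_k$ be the value of $V$ at $(z_k,u_{k-1})$. We claim that

$$1\le2(V_k-V_{k+1})+Cp_k+o(1). \tag{3.4}$$

The function $V$ is continuous and invariant under scaling of $x$. If $p_k<\frac12$, then $E^+>E/2$, so Lemma 2.3 and compactness give $V_{k+1}=V^++o(1)$, and (3.4) follows. If $p_k\ge\frac12$, then $2(V_k-V_{k+1})+Cp_k\ge-4L+5L\ge1$.

Summing (3.4) gives $\sum_{j\le k}p_j\ge k/C-o(k)$. By Lemma 2.3 and $-\ln y\ge1-y$, we obtain $\ln(1/(f_k-f^*))\ge k/C-o(k)$. □

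### 3.2. Two variables

The arithmetic–geometric mean inequality gives

$$\varepsilon^2+\frac{4\nu^2\varepsilon}{\pi}=\frac1{q^2\nu^2}+\frac{2\nu}{\pi q}+\frac{2\nu}{\pi q}\ge\frac1{c_*q^{4/3}}, \tag{3.5}$$

with equality at $\nu=\nu_0:=(\pi/(2q))^{1/3}$.

**Lemma 3.5.** *For large $q$ there is a number $\lambda=(1-o(1))/(c_*q^{4/3})$, depending only on $q$, such that the step lengths of every orbit of $T$ satisfy*

$$\sum_{j<k}\Delta_j^2\ge\lambda k-C_0\qquad\text{for all }k,$$

*where $C_0$ depends only on $\kappa$ and $q$.*

*Proof.* By (2.3), every step has length at least $\varepsilon_0=\arctan\varepsilon$. If $\varepsilon\ge2q^{-2/3}$, this proves the claim, because $1/c_*<4$. So assume that $\varepsilon<2q^{-2/3}$, and hence $\nu>\frac12q^{-1/3}$.

On the circle $\mathbb R/\pi\mathbb Z$, a step traverses a closed arc of length $\Delta\le\pi/2$ in the direction given by the sign of $F$. We take the positive direction when $F=0$. The function $F$ has two zeros: the *sink* $\chi=\chi_0$ and the *source* $\chi=\chi_0+\pi/2$. On both arcs between them, steps point from the source to the sink.

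We need two geometric facts. First, $|d\chi/d\psi|\le1/\nu$, so

$$|F(\psi)|\le2q\operatorname{dist}(\psi,\text{sink}). \tag{3.6}$$

Second, the zeros correspond to orthogonal vectors $u$ and $Ru$. The cotangent of their distance is $\nu|u^\top HRu|\le(1-\nu^2)/(2\nu)$. Their distance is therefore at least $\ell=2\arctan\nu$.

Call a step a *jump* if its arc contains the sink. Consecutive steps that are not jumps move monotonically toward the sink within one of the two arcs, so there are at most $\pi/\varepsilon_0$ of them. A *block* consists of a jump and all steps before the next jump. All but at most $2\pi/\varepsilon_0+1$ of the first $k$ steps belong to complete blocks. It suffices to bound the mean of $\Delta_j^2$ on a block.

*Case 1: the arc of the jump does not contain the source.* Let its length be $\Delta$. The remaining steps move back toward the sink inside this arc. Thus the block has total length at most $2\Delta$, and each of its steps starts within distance $\Delta$ of the sink. By (3.6), each has length at least $\operatorname{arccot}(2q\Delta)$.

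Applied to the jump itself, this forces $2q\Delta\ge1$ when $q\ge1$. Hence each step has length at least $\pi/(8q\Delta)$, and the block has at most $16q\Delta^2/\pi$ steps. The mean is at least $\pi/(16q)$, which exceeds the required bound for large $q$.

*Case 2: the arc of the jump contains the source.* The jump has length at least $\ell$, and $\varepsilon_0=o(\ell)$. If $l\le\pi/\varepsilon_0$ steps follow it, the mean is at least

$$\varepsilon_0^2+\frac{\ell^2-\varepsilon_0^2}{l+1}\ge(1-o(1))\Big(\varepsilon^2+\frac{\ell^2\varepsilon}\pi\Big).$$

If $\nu\ge q^{-1/6}$, then $\ell^2\varepsilon\ge\nu^2\varepsilon\ge q^{-7/6}$, which again suffices. Otherwise $\ell=(2-o(1))\nu$, and (3.5) completes the proof. □

**Theorem 3.6.** *Let $n=2$. Under Assumption 2.1, every infinite run converging to $x^*$ satisfies $N\le(c_*+o(1))q^{4/3}$ as $q\to\infty$. The term $o(1)$ depends only on $q$.*

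*Proof.* Let $\psi_k$ be the angle of $H^{1/2}u_k$, and fix an integer $M$. By Lemma 2.3 and the uniform continuity of $T$, we have $\psi_{k+j}=T^j(\psi_k)+o(1)$ modulo $\pi$ for $j\le M$, as $k\to\infty$. Since $\cos^2\Delta\le\exp(-\Delta^2)$, Lemma 3.5 gives

$$\limsup_{k\to\infty}\frac{f_{k+M}-f^*}{f_k-f^*}\le\exp(C_0-\lambda M).$$

Thus $1/N\ge\lambda-C_0/M$. Let $M\to\infty$. □

## 4. Worst-case example and comparisons

### 4.1. The test problem

For $x=(\xi_1,\xi_2)^\top$, let

$$r(x)=\Big(\xi_1,\ \sqrt\kappa\,\xi_2,\ \sin\big(\sqrt q(\xi_1-\xi_2)\big),\ \cos\big(\sqrt q(\xi_1-\xi_2)\big)\Big)^\top. \tag{4.1}$$

With $v=(1,-1)^\top$, we have at every point

$$f(x)=\tfrac12(1+\xi_1^2+\kappa\xi_2^2),\qquad J^\top J=H+qvv^\top,\qquad Q=-qvv^\top.$$

So $\kappa$ and $q$ have their earlier meanings. The level sets are bounded, $J$ is globally Lipschitz, and $J^\top J\succeq I$, as Assumption 3.1 of [1] requires. Since $f$ is quadratic, exact steps satisfy the strong Wolfe conditions whenever the sufficient decrease constant is at most $\frac12$.

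Here $\chi_0=\pi/4$. With $w=\cot|\psi|$ and $\psi_*=\operatorname{arccot}\nu$, formula (2.3) becomes

$$F(\psi)=\frac1\varepsilon\,\frac{w^2-\nu^2}{w^2+\nu^2},$$

interpreted by continuity at $\psi=0$. The source is $-\psi_*$ and the sink is $\psi_*$. For $|\psi|<\psi_*$, using $\varepsilon\nu=1/q$, we get

$$\varepsilon\le\tan\Delta\le\varepsilon+\frac1{q(w-\nu)},\qquad w-\nu\ge\psi_*-|\psi|. \tag{4.2}$$

We seek a periodic orbit that crosses $(-\psi_*,\psi_*)$ in small steps and crosses the rest of the circle in one jump. To make it attracting, we choose $\kappa$ so that it contains a critical point of $T$. This is a standard device in one-dimensional dynamics [14].

**Lemma 4.1.** *For every sufficiently large $q$ there is $\nu=(1+o(1))\nu_0$ for which $T$ has a periodic orbit modulo $\pi$ through a point $\psi_c\in(-\pi/2,0)$ with $T'(\psi_c)=0$. On this orbit, $\max_j\Delta_j=o(1)$, and the mean of $\Delta_j^2$ is $(1+o(1))/(c_*q^{4/3})$.*

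*Proof.* All estimates are uniform for $\nu\in[\nu_0,2\nu_0]$. In this range, $\nu$ has order $q^{-1/3}$ and $\varepsilon$ has order $q^{-2/3}$.

*Step 1: the critical point.* On $(-\psi_*,0)$, the equation $T'=0$ is $1+F^2=F'$, or

$$\varepsilon^2(w^2+\nu^2)^2+(w^2-\nu^2)^2-4\varepsilon\nu^2w(1+w^2)=0.$$

Substitute $w=\nu+\zeta q^{-1/2}$ and divide by $4\varepsilon\nu^3$. The left side becomes

$$\frac1q\Big(\frac{w^2+\nu^2}{2\nu^2}\Big)^2+\zeta^2\Big(\frac{w+\nu}{2\nu}\Big)^2-\frac w\nu(1+w^2).$$

The coefficients of this polynomial in $\zeta$ tend to those of $\zeta^2-1$. For large $q$, it therefore has exactly one root in $[\frac12,2]$. This root is simple and depends continuously on $\nu$. It defines $\psi_c$, and $0<\psi_c+\psi_*\le2q^{-1/2}$ by (4.2).

*Step 2: the small steps.* The real sequence $\psi^j=T^j(\psi_c)$ increases by at least $\arctan\varepsilon$ at each step. Call step $j$ *inner* if $\psi^{j+1}\le\psi_*$.

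If $\psi^j\le0$, then $w-\nu\ge\frac12q^{-1/2}$, so $\Delta_j\le\varepsilon+2q^{-1/2}$. If $\psi^j>0$ and the step is inner, then $w-\nu\ge\Delta_j$. Hence $\Delta_j\le\varepsilon+1/(q\Delta_j)$, which gives $\Delta_j\le\varepsilon+q^{-1/2}$. All inner steps thus have length at most $3q^{-1/2}$.

By (4.2), steps starting in $|\psi|\le\psi_*-q^{-1/4}$ are inner and have length $(1+o(1))\varepsilon$. Their total length is $\pi-o(1)$. The other inner steps have total length $O(q^{-1/4})$. Their number is therefore $o(1/\varepsilon)$, and their squared lengths sum to $O(q^{-3/4})=o(\varepsilon)$. Consequently,

$$\#\{\text{inner steps}\}=(1+o(1))\pi q\nu,\qquad \sum_{\text{inner}}\Delta_j^2=(1+o(1))\pi\varepsilon. \tag{4.3}$$

*Step 3: closing the orbit.* Fix $\eta\in(0,\frac12)$, and put $K=\lceil(1+\eta)\pi q\nu_0\rceil$ and $\nu_2=(1+2\eta)\nu_0$. For large $q$, (4.3) gives $\psi^K>\psi_*$ at $\nu_0$, and $\psi^{K+1}<\psi_*$ at $\nu_2$. All these quantities are continuous in $\nu$.

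Let $\nu_1$ be the largest $\nu\in[\nu_0,\nu_2]$ with $\psi^K=\psi_*$. Then $\psi^K<\psi_*$ on $(\nu_1,\nu_2]$. At $\nu_1$ we have $\psi^{K+1}=\psi_*+\pi/2>\psi_c+\pi$, whereas at $\nu_2$ we have $\psi^{K+1}<\psi_c+\pi$. Some $\nu\in(\nu_1,\nu_2)$ therefore satisfies

$$\psi^K<\psi_*,\qquad \psi^{K+1}=\psi_c+\pi.$$

This periodic orbit consists of $K$ inner steps and one jump.

*Step 4: the mean.* By Step 2, $\psi^K>0$. The distance $y=\psi_*-\psi^K$ satisfies $y<\Delta_K\le\varepsilon+1/(qy)$, so $y=O(q^{-1/2})$. Hence

$$\Delta_K=\pi-2\psi_*+O(q^{-1/2})=(2+o(1))\nu.$$

By (4.3), the mean of $\Delta_j^2$ is $(1+o(1))(\varepsilon^2+4\nu^2\varepsilon/\pi)$. Let $\eta$ tend to zero sufficiently slowly as $q\to\infty$, and use the equality case of (3.5). □

**Theorem 4.2.** *For every sufficiently large $q$ there is $\kappa=(1+o(1))(2q/\pi)^{2/3}$ with the following property. For any method satisfying Assumption 2.1 on problem (4.1), there is a nonempty open set of starting points from which the run is infinite, converges to $x^*=0$, and satisfies*

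$$N=\lim_{k\to\infty}\frac{k}{\ln\big(1/(f_k-f^*)\big)}=(c_*+o(1))q^{4/3}=\Big(\frac{\pi^2}{12}+o(1)\Big)\kappa^2.$$

*The terms $o(1)$ depend only on $q$. In particular, this holds for SFDL with exact line searches and any $\omega\in(0,1)$.*

*Proof.* Take $\kappa=\nu^{-2}$ from Lemma 4.1. The derivative of $T^{K+1}$ vanishes at $\psi_c$. Choose an open arc $\mathcal I\subset(-\pi/2,0)$, centered at $\psi_c$, on which $T^{K+1}$ at least halves the distance to $\psi_c$ modulo $\pi$. Shrink $\mathcal I$ so that the first $K+1$ steps from any of its points have length at most $\pi/4$.

Consider the small points $x_0\ne0$ for which the angle $\psi_0$ of $H^{1/2}g_0$ lies in $\mathcal I$. They form an open set. Since $g_0$ is not an eigenvector of $H$, we have $x_1\ne0$. Exact steps decrease $f$, so all iterates stay in the level set of $x_0$. The errors in Lemma 2.3 can thus be made uniformly as small as we wish.

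By induction over periods, the run never terminates, and the angle $\psi_{j(K+1)}$ of $H^{1/2}u_{j(K+1)}$ lies in $\mathcal I$ for every $j$. Since $p_k\ge\varepsilon^2/(1+\varepsilon^2)$, the iterates converge to $0$, and the errors tend to zero. The distances $\delta_j$ from $\psi_{j(K+1)}$ to $\psi_c$ then satisfy $\delta_{j+1}\le\frac12\delta_j+o(1)$, so $\delta_j\to0$.

The ratios of successive gaps therefore approach the periodic sequence $\cos^2\Delta_j$. Hence the limit exists, and its reciprocal is the mean of $-\ln\cos^2\Delta_j=(1+o(1))\Delta_j^2$ over the orbit. Lemma 4.1 gives the first formula, and $q=(1+o(1))\frac\pi2\kappa^{3/2}$ gives the second. □

Appending the residuals $\xi_3,\dots,\xi_n$, and starting with these coordinates equal to zero, gives the same value of $N$ in every dimension $n\ge2$.

### 4.2. Comparison with other methods

Table 1 compares four methods on the problem of Theorem 4.2.

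**Table 1.** Iteration counts on problem (4.1) with exact line searches, as $q\to\infty$.

| Method | Starting points | Count |
|---|---|---|
| Dai–Liao with the ordinary secant vector | all | terminates within two steps |
| Steepest descent | all | $N\le\kappa/4$ |
| Method (1.3) with $\theta_k=0$ | all | $N\le(\pi/8+o(1))\kappa^{3/2}$ |
| SFDL with $\omega<1$ | an open set | $N=(\pi^2/12+o(1))\kappa^2$ |

The first two rows are classical, because $f$ is quadratic. For the third, consecutive vectors $H^{1/2}d_k$ are conjugate with respect to $H^{-1/2}GH^{-1/2}$. This matrix has condition number $\gamma=1+q(1+1/\kappa)$. By Wielandt's inequality [15], the angle between two such vectors satisfies $|\cos\Delta|\le(\gamma-1)/(\gamma+1)$, so $N\le\gamma/4$. On this open set, the higher-order correction makes the method slower by a factor that is unbounded as $q\to\infty$.

## 5. Conclusions

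Under Assumption 2.1, runs of SFDL that converge to $x^*$ do so linearly, with an iteration bound independent of the dimension. In two variables, the worst-case count is $(c_*+o(1))q^{4/3}$, including the constant. The lower bound holds for every Dai–Liao parameter and every asymptotically exact scalar correction. Since exact steps are admissible strong Wolfe steps in the example, it also limits any general rate theorem for the algorithm of [1].

Two questions remain open here. For $n\ge3$ and $\kappa\le q$, we have shown only that the worst-case exponent of $q$ lies between $4/3$ and $3/2$. Also, our upper bounds use exact line searches, and we make no such claim for general Wolfe steps.

## References

1. B. D. Garba, M. Hassan, N. Zainuddin, H. Alhazmi, A. Aminu, N. Waeleh, R. B. Yunus, A structured family of Dai-Liao conjugate gradient methods with an adaptive parameter for nonlinear least squares, *AIMS Math.*, **11** (2026), 38083–38108.
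2. J. E. Dennis Jr., D. M. Gay, R. E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Trans. Math. Softw.*, **7** (1981), 348–368.
3. J. Z. Zhang, Y. Xue, K. Zhang, A structured secant method based on a new quasi-Newton equation for nonlinear least squares problems, *BIT Numer. Math.*, **43** (2003), 217–229.
4. M. Kobayashi, Y. Narushima, H. Yabe, Nonlinear conjugate gradient methods with structured secant condition for nonlinear least squares problems, *J. Comput. Appl. Math.*, **234** (2010), 375–397.
5. R. Dehghani, N. Mahdavi-Amiri, Scaled nonlinear conjugate gradient methods for nonlinear least squares problems, *Numer. Algorithms*, **82** (2019), 1–20.
6. M. Nosrati, K. Amini, A new structured spectral conjugate gradient method for nonlinear least squares problems, *Numer. Algorithms*, **97** (2024), 897–914.
7. Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.*, **43** (2001), 87–101.
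8. Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, *SIAM J. Optim.*, **23** (2013), 296–320.
9. H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, **16** (1972), 431–433.
10. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
11. S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
12. N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.
13. J. Moser, Geometry of quadrics and spectral theory, In: *The Chern Symposium 1979*, New York: Springer, 1980, 147–188.
14. W. de Melo, S. van Strien, *One-dimensional dynamics*, Berlin: Springer, 1993.
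15. R. A. Horn, C. R. Johnson, *Matrix analysis*, 2nd ed., Cambridge: Cambridge University Press, 2013.
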